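\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\dd{\,\mathrm{d}}
\def\eps{\varepsilon}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cX{\mathcal{X}}
\def\one{\mathbf{1}}
\def\bz{\mathbf{z}}
\def\Lp#1{\mathrm{L}^{#1}}
\def\Wp{\mathrm{W}^{1,p}}
\def\TLp{\mathrm{TL}^p}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Two Neighbors Suffice: Variational Limits of Laplace Learning on Nearest Neighbor Graphs in Infinite Dimensions}
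\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Laplace learning extends labels by minimizing a Dirichlet energy on a graph, in practice usually a $k$-nearest neighbor graph with small $k$. In finite dimensions the method is consistent only if $k$ grows with the sample size. We show that in infinite dimensions $k=2$ is enough. The data may have any regular density with respect to a Gaussian measure on a Hilbert space with algebraically decaying spectrum. For every fixed $k\geq2$ and $1<p<\infty$ we prove compactness and $\Gamma$-convergence of the graph $p$-Dirichlet energy, with an explicit constant. The $\Gamma$-limit is strictly smaller than the pointwise limit: for $p=2$ their ratio is exactly $(k-1)/k$. We deduce convergence of minimizers and find the sharp order of the number of labels that this requires.
\end{abstract}

\section{Introduction}

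Graph-based semi-supervised learning uses a large unlabeled sample to decide how a few labels should be spread. Given feature vectors $x_1,\dots,x_n$ drawn independently from a measure $\mu$, one joins nearby points by edges with weights $W_{ij}$. Laplace learning~\cite{ZGL} then minimizes
\begin{equation}\label{eq:intro}
\sum_{i,j=1}^n W_{ij}|u(x_i)-u(x_j)|^p,
\end{equation}
classically with $p=2$, among functions that agree with the labels. The graphs used in applications are sparse. Typically each point is joined to its $k$ nearest neighbors, with $k$ around ten even for large samples (see, for example,~\cite{CCTS}).

For data in $\bbR^d$ the theory asks for more edges than this. The $\Gamma$-convergence results of~\cite{GTS,ST}, and the variational and spectral limits for nearest neighbor graphs in~\cite{GT,CGT}, need degrees that grow at least like $\log n$, the order of the connectivity threshold~\cite{BBSW}. Some growth is necessary: if $k$ is fixed, a positive fraction of the sample lies in components with $k+1$ vertices, which no outside label can reach. For geometric graphs of bounded mean degree one can discard the badly connected vertices and homogenize the rest~\cite{AV,BC}, but the resulting constant is only known implicitly.

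Much less is known when the data are functions. Zhong, Korolev and Thorpe~\cite{ZKT} considered a Gaussian measure on a Hilbert space $X$ and the complete graph with normalized Gaussian weights of bandwidth $\eps$. For a fixed smooth $u$ they showed that the rescaled quadratic energy tends to $\frac12\int_X\|\nabla u\|^2\dd\mu$ when first $n\to\infty$ and then $\eps\to0$. They left open the $\Gamma$-limit, the convergence of minimizers, and the case of a density with respect to a Gaussian measure. Garc\'ia Trillos~\cite{GT} had earlier raised the problem of extending the variational theory of nearest neighbor graphs to Gaussian measures on Hilbert spaces.

Our objective is to answer these questions for nearest neighbor graphs with fixed $k$. It turns out that infinite dimensions help. For $p=2$ the rescaled energy converges pointwise to $\frac12\int_X\|\nabla u\|^2\dd\mu$, as in~\cite{ZKT}, but it $\Gamma$-converges to
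\[
\frac{k-1}{2k}\int_X\|\nabla u\|^2\dd\mu .
\]
Compactness holds for every $k\geq2$, with no vertices discarded. Thus a graph with only $2n$ edges recovers the continuum problem.

The reason is that all but $O(n^{1-c})$ of the points are nobody's neighbor. The value at such a point can be moved to the mean of its $k$ neighbors at no cost elsewhere. This removes one of $k$ degrees of freedom and produces the factor $(k-1)/k$. The edges end at a small set of hubs, which typically receive a power of $n$ edges each, so averaging takes place there although the mean degree is bounded. The main work is to show that no other modification lowers the energy, and that the energy controls oscillations in infinitely many directions at once. The usual comparison with a nonlocal energy through an $\infty$-transport map is not available. We use instead a reflection that fixes a hub, and an interpolation built on the two nearest neighbors.

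Several ingredients come from earlier work. Hubs are a well-known feature of high-dimensional data~\cite{NRT,RNI}, and the $2$-nearest neighbor graph of a Poisson process is known to percolate in high dimension~\cite{HM}. Logarithmic asymptotics of Gaussian small balls with random centers are due to Dereich~\cite{Der} and Dereich and Lifshits~\cite{DL}. That the nearest point of a random codebook follows an exponentially tilted law is familiar in information theory~\cite{ZR}; here that law is the Gaussian kernel computed in~\cite{ZKT}. Bounding an energy from below by testing with flows is Thomson's principle. The label threshold has the same form as the one found in finite dimensions by Calder, Slep\v{c}ev and Thorpe~\cite{CST}.

Section~\ref{sec:Setting} gives the assumptions and the main results. Section~\ref{sec:Back} collects facts on Sobolev spaces and describes the neighbors of one point. The main results are proved in Section~\ref{sec:proofs}. Section~\ref{sec:Ex} works out two examples and Section~\ref{sec:Conc} lists what remains open.

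\section{Setting and Main Results}\label{sec:Setting}

We first fix the feature space and the data distribution.

\begin{assumption}\label{ass:X}
$X$ is a real separable Hilbert space with orthonormal basis $\{e_l\}_{l=1}^\infty$, and $\gamma=\cN(0,C_\gamma)$, where $C_\gamma e_l=\lambda_le_l$ and $\lambda_l\asymp l^{-a}$ for some $a>1$.
\end{assumption}

\begin{assumption}\label{ass:mu}
The points $x_1,x_2,\dots$ are i.i.d.\ with law $\mu=\rho\gamma$. The function $\log\rho$ is bounded and continuously Fr\'echet differentiable, with bounded gradient.
\end{assumption}

Here $\asymp$ means that the ratio is bounded above and below by positive constants. We write $x^l=\langle x,e_l\rangle$, and $\pi_m$ for the projection onto the span of $e_1,\dots,e_m$, which we identify with $\bbR^m$. Let $\Omega_n=\{x_1,\dots,x_n\}$ and $\mu_n=\frac1n\sum_{i}\delta_{x_i}$. For $x\in X$ let $y_1(x),y_2(x),\dots$ be the points of $\Omega_n\setminus\{x\}$ in order of increasing distance from $x$. Spheres are $\mu$-null, so ties can be ignored.

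Fix an integer $k\geq1$ and $p\in(1,\infty)$, and let $q=p/(p-1)$. The graph energy is
\[
\cE_n(u)=\frac{1}{nk\eps_n^p}\sum_{i=1}^n\sum_{b=1}^k|u(y_b(x_i))-u(x_i)|^p,\qquad u:\Omega_n\to\bbR .
\]
For $p=2$ this is the normalized energy of~\cite{ZKT} with nearest neighbor weights. The graph has no bandwidth, and $\eps_n$ is only a normalization. It is defined by $I(\eps_n^{-2})=\log n$, where
\begin{equation}\label{eq:I}
I(t)=\frac12\sum_{l=1}^\infty\big[\log(1+2t\lambda_l)-r_l+r_l^2\big],\qquad r_l=r_l(t)=\frac{2t\lambda_l}{1+2t\lambda_l}.
\end{equation}
We will see that $I$ increases from $0$ to $\infty$ and that $\eps_n\asymp(\log n)^{-a/2}$.

Let $\cC$ be the space of functions $\varphi\circ\pi_m$, where $m$ is arbitrary and $\varphi$ is smooth and bounded with bounded derivatives. Put $\beta^l(x)=-x^l/\lambda_l+\partial_l\log\rho(x)$. A function $u\in\Lp{p}(\mu)$ belongs to $\Wp(\mu)$ if there is $\nabla u\in\Lp{p}(\mu;X)$ such that
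\begin{equation}\label{eq:weak}
\int_Xu\,(\partial_l\varphi+\beta^l\varphi)\dd\mu=-\int_X(\nabla u)^l\varphi\dd\mu\qquad\text{for all }\varphi\in\cC,\ l\geq1 .
\end{equation}
With $Z_1,\dots,Z_k$ i.i.d.\ $\cN(0,\frac12)$, define
\[
\sigma_p=\bbE|Z_1|^p,\qquad \kappa_{k,p}=\bbE\min_{c\in\bbR}\frac1k\sum_{b=1}^k|Z_b-c|^p,\qquad \cE_\infty(u)=\kappa_{k,p}\int_X\|\nabla u\|^p\dd\mu .
\]
If $k\geq2$ then $0<\kappa_{k,p}<\sigma_p$, and we set $\cE_\infty=+\infty$ on $\Lp{p}(\mu)\setminus\Wp(\mu)$. If $k=1$ we set $\cE_\infty\equiv0$. Note that $\sigma_2=\frac12$ and $\kappa_{k,2}=\frac{k-1}{2k}$.

As in~\cite{GTS}, $u_n\to u$ in $\TLp$ means that $(\mathrm{Id},u_n)_\#\mu_n\to(\mathrm{Id},u)_\#\mu$ in the $p$-Wasserstein distance on $X\times\bbR$. Our main result is $\Gamma$-convergence in probability, which we express through subsequences.

\begin{theorem}[Variational Consistency]\label{thm:main}
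Let Assumptions~\ref{ass:X} and~\ref{ass:mu} hold. Every sequence $n\to\infty$ has a subsequence along which, almost surely, the following are true.
\begin{enumerate}
\item[(i)] If $k\geq2$, every sequence with $\sup_n\|u_n\|_{\Lp\infty}<\infty$ and $\sup_n\cE_n(u_n)<\infty$ has a subsequence that converges in $\TLp$.
\item[(ii)] If $u_n\to u$ in $\TLp$, then $\liminf_n\cE_n(u_n)\geq\cE_\infty(u)$.
\item[(iii)] For every $u\in\Lp p(\mu)$ there are $u_n\to u$ in $\TLp$ with $\cE_n(u_n)\to\cE_\infty(u)$.
\end{enumerate}
In contrast, $\cE_n(\varphi)\to\sigma_p\int_X\|\nabla\varphi\|^p\dd\mu$ in probability for each fixed $\varphi\in\cC$.
\end{theorem}

Now suppose that only the first $N=N_n$ points can carry labels, where $1\leq N\leq n$. We consider two models.
\begin{itemize}
\item[(H)] \emph{Hard constraints.} Let $Q_j$ be finitely many pairwise disjoint, bounded, closed, convex sets with non-empty interior, and let $\bar\ell_j\in[-1,1]$. Minimize $\cE_n(u)$ subject to $u(x_i)=\bar\ell_j$ whenever $i\leq N$ and $x_i\in Q_j$. The continuum problem is to minimize $\cE_\infty(u)$ subject to $u=\bar\ell_j$ almost everywhere on $Q_j$.
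\item[(S)] \emph{Soft constraints.} Let the pairs $(x_i,\ell_i)$ be i.i.d.\ with $|\ell_i|\leq1$, and let $\tau>0$. Minimize $\cE_n(u)+\frac\tau N\sum_{i\leq N}|u(x_i)-\ell_i|^p$. The continuum problem is to minimize $\cE_\infty(u)+\tau\bbE|u(x_1)-\ell_1|^p$.
\end{itemize}
We always minimize over functions with values in $[-1,1]$. By truncation this does not change the minimum values.

\begin{theorem}[Convergence of Minimizers]\label{thm:min}
Let Assumptions~\ref{ass:X} and~\ref{ass:mu} hold, let $k\geq2$, and let $u_n$ be any measurable choice of minimizers in model (H) or (S).
\begin{enumerate}
\item[(i)] If $N\gg n(\log n)^{-ap/2}$, then $u_n$ converges in $\TLp$, in probability, to the unique minimizer of the continuum problem.
\item[(ii)] If $N\ll n(\log n)^{-ap/2}$, then $\min_{c\in\bbR}\|u_n-c\|_{\Lp p(\mu_n)}\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
The condition $k\geq2$ is optimal, since the $\Gamma$-limit vanishes for $k=1$. For $k\geq2$, Theorem~\ref{thm:main}(i)--(ii), applied to indicators of unions of components, shows that the fraction of vertices in the largest component tends to one in probability.
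\end{remark}

\begin{remark}
An edge between mutual neighbors is counted twice in $\cE_n$. By Lemma~\ref{lem:hubs} the expected number of such edges is $O(n^{1-c})$, so the theorems also hold for the usual symmetrized graph. A non-zero mean is removed by translation. The reweighted norms $\|\cdot\|_{X^\alpha}$ of~\cite{ZKT} are covered by working in $X^\alpha$, where the eigenvalues are $\lambda_l^{1+\alpha}$, provided that the assumptions hold there.
\end{remark}

\section{Background Material}\label{sec:Back}

From now on Assumptions~\ref{ass:X} and~\ref{ass:mu} are in force, $n$ is large, and constants $C,c>0$ do not depend on $n$. We abbreviate
\[
\eps=\eps_n,\qquad t=\eps^{-2},\qquad \nu=\log n .
\]
A sequence of numbers is \emph{negligible} if it is $O(n^{-c})$ for some $c>0$. A sequence of random variables is negligible if its $\Lp1(\bbP)$ norms are. Multiplication by a power of $\log n$, and hence by a power of $\eps^{-1}$, preserves this property.

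\subsection{Gaussian Sobolev Spaces}\label{subsec:Sob}

By approximation, \eqref{eq:weak} extends to the test functions $\varphi\rho^{\pm1}$. Hence $\Wp(\mu)=\Wp(\gamma)$, with the same gradient and equivalent norms. The conditional expectation $\bbE_\gamma[u\,|\,\pi_m]$ is a Sobolev function on $\bbR^m$ with gradient $\bbE_\gamma[\pi_m\nabla u\,|\,\pi_m]$, and it tends to $u$ in $\Wp$ by martingale convergence. So only constants have zero gradient. Cutting off and mollifying the conditional expectation shows that $\cC$ is dense in $\Wp$, and this approximation preserves the bound $|u|\leq1$. By weak compactness $\cE_\infty$ is lower semicontinuous on $\Lp p(\mu)$, and Lipschitz functions belong to $\Wp$.

Almost surely $\mu_n\to\mu$ in the $p$-Wasserstein distance. On this event, if $|u_n|\leq1$ and $|u|\leq1$, the density of Lipschitz functions in $\Lp1(\mu)$ shows that $u_n\to u$ in $\TLp$ if and only if
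\begin{equation}\label{eq:TL}
\|u_n-\varphi\|_{\Lp1(\mu_n)}\to\|u-\varphi\|_{\Lp1(\mu)}\qquad\text{for all Lipschitz }\varphi:X\to[-1,1].
\end{equation}

We need an $\Lp1$ variant of the compactness criterion of~\cite{DMN}. Let
\[
\|h\|_*^2=\sum_l\theta_l(h^l)^2,\qquad\theta_l=l^{-(1+a)/2}.
\]
Then $\|h\|_*\leq\|h\|$, $\sum_l\theta_l<\infty$ and $\lambda_l/\theta_l\to0$.

\begin{lemma}\label{lem:embed}
Let each $f_n:X\to[-1,1]$ be a Lipschitz function of finitely many continuous linear functionals. If $\sup_n\int_X\|\nabla f_n\|_*\dd\mu<\infty$, then $\{f_n\}$ is relatively compact in $\Lp1(\mu)$.
\end{lemma}

\begin{proof}
We may replace $\mu$ by $\gamma$. Pisier's inequality~\cite{Pis} states that $\bbE|f(g)-\bbE f(g)|\leq\sqrt{\pi/2}\,\bbE|\nabla f(g)|$ for Lipschitz $f$ and a standard Gaussian vector $g$ of any finite dimension. Applied with $\pi_mx$ frozen, it gives
\[
\big\|f_n-\bbE_\gamma[f_n\,|\,\pi_m]\big\|_{\Lp1(\gamma)}\leq C\sup_{l>m}\sqrt{\lambda_l/\theta_l},
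\]
which tends to zero as $m\to\infty$, uniformly in $n$. For fixed $m$ the conditional expectations are bounded in $\Lp\infty$ and in $\mathrm W^{1,1}_{\mathrm{loc}}(\bbR^m)$, so Rellich's theorem applies.
\end{proof}

\subsection{Technical Preliminary Results}

Although our graph does not involve a Gaussian kernel, that kernel describes its edges. Put
\[
D_t(x)=\int_Xe^{-t\|x-y\|^2}\dd\gamma(y),\qquad P_t(x,y)=\frac{e^{-t\|x-y\|^2}}{D_t(x)} .
\]
We use the conjugacy formula of~\cite[Section 3.2]{ZKT}, which is obtained by completing the square. The measure $P_t(x,y)\dd\gamma(y)$ is Gaussian, with independent coordinates of mean $r_lx^l$ and variance $\lambda_l(1-r_l)=r_l/(2t)$, and
\begin{equation}\label{eq:D}
-\log D_t(x)=\frac12\sum_l\Big[\log(1+2t\lambda_l)+r_l\frac{(x^l)^2}{\lambda_l}\Big].
\end{equation}
Let $\Lambda(t)=\frac12\sum_l[\log(1+2t\lambda_l)+r_l]$ be the $\gamma$-mean of~\eqref{eq:D}. Since $t\,r_l'=r_l(1-r_l)$,
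\[
t\Lambda'=\frac12\sum_lr_l(2-r_l),\qquad I=\Lambda-t\Lambda',\qquad tI'=-t^2\Lambda''=\frac12\sum_lr_l^2(3-2r_l).
\]
Both $\sum_lr_l$ and $\sum_lr_l^2$ are of order $t^{1/a}$ for $t\geq1$. So $I$ increases from $0$ to $\infty$, and at $t=\eps^{-2}$ we have
\begin{equation}\label{eq:scales}
t\asymp\nu^a,\qquad \Lambda'(t)\asymp\frac\nu t\to0,\qquad-\Lambda''\asymp\frac{\nu}{t^2}\ \text{ on }[t/2,2t],\qquad t\lambda_l\asymp1\ \text{ for }\nu\leq l\leq2\nu .
\end{equation}

The last relation says that about $\log n$ modes have standard deviation comparable to $\eps$. This is where infinite dimensionality enters, through the next lemma. For $j\in\{0,1,2\}$ and $\bz=(z_1,\dots,z_j)\in X^j$ write
\[
P_t(x,\bz)=\prod_{b\leq j}P_t(x,z_b),\qquad h_j(\bz)=\int_XP_t(x,\bz)\dd\gamma(x),
\]
where the empty product is $1$. Note that $\int h_j\dd\gamma^{\otimes j}=1$.

\begin{lemma}\label{lem:aff}
There is $c_0\in(0,1)$, depending only on $\{\lambda_l\}$, such that $\int_X\sqrt{h_1}\dd\gamma\leq n^{-c_0}$ and, for $j\leq2$ and all $\bz$,
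\[
\iiint P_t(x,\bz)P_t(x',\bz)\sqrt{P_t(x,y)P_t(x',y)}\dd\gamma(y)\dd\gamma(x)\dd\gamma(x')\leq n^{-c_0}h_j(\bz)^2 .
\]
\end{lemma}

\begin{proof}
The measure $h_1\gamma$ is centered Gaussian, with independent coordinates of variance $\lambda_ls_l$, where $s_l=1-r_l(1-r_l)$. Hence
\[
\int_X\sqrt{h_1}\dd\gamma=\prod_l\Big(\frac{2\sqrt{s_l}}{1+s_l}\Big)^{1/2}.
\]
In the triple integral, the integral over $y$ equals $\exp(-\frac t4\sum_lr_l(x^l-x'^l)^2)$. The probability measure $h_j(\bz)^{-1}P_t(x,\bz)\dd\gamma(x)$ is Gaussian, with independent coordinates of variance $\lambda_l/(1+2jt\lambda_lr_l)$. So the triple integral equals
\[
h_j(\bz)^2\prod_l\Big(1+\frac{t\lambda_lr_l}{1+2jt\lambda_lr_l}\Big)^{-1/2}.
\]
In both products every factor is at most $1$. By~\eqref{eq:scales}, the factors with $\nu\leq l\leq2\nu$ are at most $1-c$.
\end{proof}

For a finite set of indices $A$ and $s\in\bbR$, let
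\[
v_A(x,R)=\gamma\Big\{y:\sum_{l\notin A}(y^l-x^l)^2\leq R\Big\},\qquad\bar R(s)=\Lambda'(t)+\frac{s\nu}{t}.
\]
Gaussian measures are log-concave~\cite{Bor} and the squared norm is convex, so $R\mapsto\log v_A(x,R)$ is concave on $(0,\infty)$. This turns logarithmic estimates into estimates on slopes.

\begin{lemma}\label{lem:ball}
There are $\delta_0,C_1>0$, depending only on $\{\lambda_l\}$, with $C_1\delta_0\leq\frac12$ and the following property. Fix $\delta\in(0,\delta_0]$ and $m\geq1$. For each $A$ with $|A|\leq m$ there is a set $\cX_A\subset X$, whose complement has negligible measure uniformly in $A$, such that for $x\in\cX_A$:
\begin{enumerate}
\item[(i)] $v_A(x,\bar R(-\delta))\leq n^{-1-\delta/2}$ and $v_A(x,\bar R(\delta))\geq n^{-1+\delta/2}$;
\item[(ii)] all slopes of $\log v_A(x,\cdot)$ on $[\bar R(-2\delta),\bar R(2\delta)]$ lie between $(1-C_1\delta)t$ and $(1+C_1\delta)t$;
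\item[(iii)] if $A=\emptyset$, then $e^{t\bar R(\delta)}D_t(x)\leq n^{-1+2\delta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We claim that for $s\in\{\pm\delta,\pm2\delta,\pm3\delta\}$, outside a set of negligible measure,
\begin{equation}\label{eq:LD}
|\log v_A(x,\bar R(s))-(s-1)\nu|\leq C\delta^2\nu,
\end{equation}
with $C$ independent of $\delta$ and $m$. This gives (i) for small $\delta_0$. It also gives (ii), because the slopes in question lie between those of the chords over $[\bar R(2\delta),\bar R(3\delta)]$ and $[\bar R(-3\delta),\bar R(-2\delta)]$.

We use Bernstein's inequality in the following form. If $g_l$ are i.i.d.\ standard Gaussians, $0\leq w_l\leq1$ and $\sum_lw_l\leq C\nu$, then $\bbP(|\sum_lw_l(g_l^2-1)|>\delta^2\nu)$ is negligible. Let first $A=\emptyset$. By~\eqref{eq:D}, for any deterministic $t'\in[t/2,2t]$ we have $|\log D_{t'}(x)+\Lambda(t')|\leq\delta^2\nu$ outside a set of negligible measure. Therefore
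\[
v_\emptyset(x,\bar R(s))\leq e^{t\bar R(s)}D_t(x)\leq e^{(s-1+\delta^2)\nu}.
\]
This is the upper bound in~\eqref{eq:LD}, and it proves (iii).

By~\eqref{eq:scales}, for small $\delta_0$ there is $t'$ with $|t'-t|\leq C\delta t$ and $\Lambda'(t')=\bar R(s-\delta^2)$. Integrating the identity $I'=-t\Lambda''$ gives $I(t')\leq(1-s+C\delta^2)\nu$. Under $P_{t'}(x,y)\dd\gamma(x)\dd\gamma(y)$ the coordinates of $y-x$ are independent centered Gaussians. Their variances are $r_l(t')(2-r_l(t'))/(2t')\leq1/t$ and sum to $\Lambda'(t')$. By the inequalities of Bernstein and Markov, for $x$ outside a set of negligible measure, the shell
\[
\big\{y:\big|\|y-x\|^2-\Lambda'(t')\big|\leq\delta^2\nu/t\big\}
\]
has $P_{t'}(x,\cdot)\gamma$-measure at least $\frac12$. On this shell $\|y-x\|^2\leq\bar R(s)$ and $P_{t'}(x,y)\leq e^{I(t')+3\delta^2\nu}$. Hence $v_\emptyset(x,\bar R(s))\geq\frac12e^{-I(t')-3\delta^2\nu}$, which is the lower bound.

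Deleting the coordinates in $A$ changes $\Lambda(t')$ by $O(m\log t)$ and $t\Lambda'(t')$ by $O(m)$. Both are $o(\nu)$, so the same proof applies, uniformly in $A$.
\end{proof}

Write
\[
V(x,R)=\mu\{y:\|y-x\|^2\leq R\},\qquad R_b=\|y_b(x)-x\|^2,\qquad U_b=nV(x,R_b).
\]
By a \emph{typical point} we mean either $x=x_1$ or a point $x\sim\mu$ independent of the sample. For such a point the variables $U_b/n$ are uniform order statistics, independent of $x$. The moments of $U_b$ are therefore bounded in $n$. So are those of $R_b$, by comparison with the distances to $b$ fixed sample points. Since $V\asymp v_\emptyset$, Lemma~\ref{lem:ball}(i) shows that for fixed $K$ the event
\begin{equation}\label{eq:good}
\cG_{A,K}=\big\{x\in\cX_\emptyset\cap\cX_A,\ \ \bar R(-\delta)\leq R_1\leq R_K\leq\bar R(\delta)\big\}
\end{equation}
fails with negligible probability. When $m$ is fixed we write
\[
\xi_b=\eps^{-1}\pi_m(y_b(x)-x),\qquad\xi=(\xi_1,\dots,\xi_k).
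\]
We call $\Phi(x,U,\xi)$ an \emph{observable} if it is continuous, symmetric in $\xi_1,\dots,\xi_k$, and bounded in absolute value by a polynomial in $U$ and $|\xi|$.

\begin{lemma}\label{lem:local}
Let $x$ be a typical point.
\begin{enumerate}
\item[(i)] For fixed $b$ and $s\geq1$, $\sup_l\bbE|y_b(x)^l-x^l|^s\leq C\eps^s$.
\item[(ii)] For every observable, $\bbE\Phi(x,U_{k+1},\xi)\to\int_X\bbE\Phi(x,U,Z)\dd\mu(x)$. Here $U$ is a Gamma variable with shape and mean $k+1$, and $Z=(Z_1,\dots,Z_k)$ is an independent i.i.d.\ sample from $\cN(0,\frac12\mathrm{Id}_m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $x$ and $R=R_{b+1}$, the first $b$ neighbors are, up to order, independent samples from $\mu$ conditioned on $\{\|y-x\|^2\leq R\}$. Replacing $\mu$ by $\gamma$ changes this conditional density by a factor $e^{O(\sqrt R)}$, which tends to $1$ on the event~\eqref{eq:good}. So we may work with $\gamma$.

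(i) The complement of $\cG_{\{l\},b+1}$ contributes a negligible amount, by the Cauchy--Schwarz inequality. On $\cG_{\{l\},b+1}$ the density of $\zeta=y^l-x^l$ is proportional to
\[
\exp\Big(-\frac{(x^l+\zeta)^2}{2\lambda_l}-\frac{t\zeta^2}{2}\Big)\cdot\Big[e^{t\zeta^2/2}v_{\{l\}}(x,R-\zeta^2)\Big].
\]
By concavity all slopes of $\log v_{\{l\}}(x,\cdot)$ on $(0,R]$ are at least $t/2$, so the bracket is a non-increasing function of $|\zeta|$. Dropping it can only increase the mean of $|\zeta|^s$. What remains is a Gaussian law with variance at most $\eps^2$ and mean of absolute value $|x^l|/(1+t\lambda_l)\leq\eps|x^l|/\sqrt{\lambda_l}$. Integrating over $x$ gives (i).

(ii) Let $A=\{1,\dots,m\}$ and $R=R_{k+1}$, and let $g$ be the Lebesgue density of $(\pi_m)_\#\gamma$. The density of $\zeta=\eps^{-1}\pi_m(y-x)$ is proportional to
\[
\frac{g(\pi_mx+\eps\zeta)}{g(\pi_mx)}\cdot\frac{v_A(x,R-\eps^2|\zeta|^2)}{v_A(x,R)} .
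\]
The first ratio tends to $1$ and is at most $e^{C\eps\|x\||\zeta|}$. On $\cG_{A,k+1}$ the second is at most $e^{-(1-C_1\delta)|\zeta|^2}$ for all $\zeta$, and at least $e^{-(1+C_1\delta)|\zeta|^2}$ for $|\zeta|^2\leq\delta\nu$. Let $n\to\infty$ and then $\delta\to0$. It follows that the conditional law of $\zeta$ tends to $\cN(0,\frac12\mathrm{Id}_m)$ in total variation, in probability. Also $U_{k+1}$ is independent of $x$ and tends to $U$ in law. The moment bounds give uniform integrability.
\end{proof}

\section{Asymptotics of the Discrete Functionals}\label{sec:proofs}

We prove the averaging estimates in Section~\ref{subsec:LDC}. The three parts of Theorem~\ref{thm:main} follow in Sections~\ref{subsec:rec}--\ref{subsec:comp}, and Theorem~\ref{thm:min} in Section~\ref{subsec:min}.

\subsection{Large Data Consistency Results}\label{subsec:LDC}

From now on $\delta=\min\{\delta_0,c_0/20\}$. Let $B_x=\{y:\|y-x\|^2\leq\bar R(\delta)\}$ if $x\in\cX_\emptyset$, and $B_x=\emptyset$ otherwise. By~\eqref{eq:good}, $B_x$ contains the first $K$ neighbors of a typical point, except with negligible probability. By Lemma~\ref{lem:ball}(iii),
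\begin{equation}\label{eq:dom}
\one_{B_x}(y)\leq n^{2\delta-1}P_t(x,y)\qquad\text{for all }x,y .
\end{equation}

The first result says that a sum over the edges arriving at a hub is determined by the position of that hub. The same holds for a pair of hubs.

\begin{proposition}\label{prop:avg}
Fix $K\geq2$ and $b\leq K$. Let $F=F_n:X^{K+1}\to\bbR$ be Borel with $|F|\leq(\log n)^C$, and write $F[x]=F(x,y_1(x),\dots,y_K(x))$. Define
\begin{align*}
S&=\int_XF[x]\dd\mu_n(x),& S_i&=\int_XF[x]\one_{\{y_b(x)=x_i\}}\dd\mu_n(x),\\
T&=\int_XF[x]\dd\mu(x),& T_{ii'}&=\int_XF[x]\one_{\{y_1(x)=x_i,\ y_2(x)=x_{i'}\}}\dd\mu(x).
\end{align*}
Then the following are negligible:
\[
S-\bbE S,\qquad T-\bbE T,\qquad\sum_i\big|S_i-\bbE[S_i\,|\,x_i]\big|,\qquad\sum_{i\neq i'}\big|T_{ii'}-\bbE[T_{ii'}\,|\,x_i,x_{i'}]\big| .
\]
\end{proposition}

\begin{proof}
We may assume $|F|\leq1$. Replace $F[x]$ by $0$ unless $B_x$ contains at least $K$ sample points other than $x$. Each $x$ contributes to only one $S_i$ and one $T_{ii'}$, so all four quantities change by a negligible amount.

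Let $\bz\in X^j$ be the points on which we condition: none for $S$ and $T$, $x_i$ for $S_i$, and $(x_i,x_{i'})$ for $T_{ii'}$. The integrand at $x$ now depends only on $x$ and on the sample points in $B_x$. It vanishes unless $x$ lies in $Y=\{x:z_1,\dots,z_j\in B_x\}$. By~\eqref{eq:dom} and Lemma~\ref{lem:aff}, we have $\mu(B_x)\leq Cn^{2\delta-1}$ and
\begin{align*}
\mathfrak a&:=\mu(Y)\leq Cn^{j(2\delta-1)}h_j(\bz),\\
\mathfrak b&:=\int_Y\int_Y\mu(B_x\cap B_{x'})\dd\mu(x)\dd\mu(x')\leq Cn^{(j+1)(2\delta-1)-c_0}h_j(\bz)^2 .
\end{align*}

We use the Efron--Stein inequality~\cite[Theorem 3.1]{BLM}, conditionally on $\bz$. It bounds the variance of a function of independent points by the sum of the mean squared changes caused by deleting one point at a time. Deleting a point $y$ changes $T$ or $T_{ii'}$ by at most $2\mu\{x\in Y:y\in B_x\}$. So their conditional variances are at most $4n\mathfrak b$. It changes $S$ or $S_i$, with the factor $1/n$ kept fixed, by at most
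\[
\frac1n\one_Y(y)+\frac2n\#\{x\in\Omega_n\setminus\{y,z_1,\dots,z_j\}:x\in Y,\ y\in B_x\}.
\]
The second moment of this count is at most $Cn^{2\delta}\mathfrak a+n^2\mathfrak b$. So the conditional variances of $S$ and $S_i$ are at most $C(n\mathfrak b+n^{2\delta-1}\mathfrak a)$.

It remains to take square roots, multiply by the number $n^j$ of terms, and integrate over $\bz$. We have
\[
n^j\sqrt{n\mathfrak b}\leq Cn^{3\delta-c_0/2}h_j(\bz),
\]
whose integral is negligible. The term $n^j\sqrt{n^{2\delta-1}\mathfrak a}$ occurs only for $j\leq1$. For $j=0$ it is at most $Cn^{\delta-1/2}$. For $j=1$ it is at most $Cn^{2\delta}\sqrt{h_1(\bz)}$, whose integral is at most $Cn^{2\delta-c_0}$ by Lemma~\ref{lem:aff}.
\end{proof}

\begin{corollary}\label{cor:LLN}
For every observable, $\frac1n\sum_i\Phi[x_i]\to\int_X\bbE\Phi(x,U,Z)\dd\mu(x)$ in probability, where $\Phi[x]=\Phi(x,U_{k+1},\xi)$.
\end{corollary}

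\begin{proof}
By the moment bounds, truncating $\Phi$ at $\pm\log n$ changes the average by $o(1)$ in $\Lp1(\bbP)$. Now apply Proposition~\ref{prop:avg} and Lemma~\ref{lem:local}(ii).
\end{proof}

Let $\cH_n=\{y_b(x_i):i\leq n,\ b\leq k\}$ be the set of hubs. There are so few of them that a law of large numbers holds uniformly over all functions on the graph.

\begin{lemma}\label{lem:hubs}
(i) $|\cH_n|/n$ is negligible.

(ii) Let $n\eps^p\leq N\leq n$, let $\Psi:[-1,1]^2\to\bbR$ be Lipschitz, and put $\Psi_f(x)=\Psi(f(y_1(x)),f(y_2(x)))$. Then
\[
\sup_{f:\Omega_n\to[-1,1]}\Big|\frac1N\sum_{i\leq N}\Psi_f(x_i)-\int_X\Psi_f\dd\mu\Big|\quad\text{is negligible.}
\]
\end{lemma}

\begin{proof}
Let $H=\{h_1>1\}$. By Lemma~\ref{lem:aff}, both $\gamma(H)$ and $\int_{X\setminus H}h_1\dd\gamma$ are at most $n^{-c_0}$. For a typical point $x$, by~\eqref{eq:dom}, the expected number of other sample points in $B_x\setminus H$ is at most $Cn^{2\delta-c_0}$. So the first $k+1$ neighbors of $x$ lie in $H$, except with negligible probability. Each exceptional sample point accounts for at most $k$ hubs outside $H$. This proves (i).

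For (ii), we may therefore compute $\Psi_f$ from the two nearest points of $\Omega_n\cap H$, setting it to $0$ if there are fewer than two. The error is negligible, uniformly in $f$. Condition on which sample points lie in $H$ and on their positions. Except with negligible probability there are at most $n^{1-c_0/2}$ of them, and then their terms can be dropped from the sum. The other points are i.i.d.\ with law $\mu(\cdot\,|\,X\setminus H)$, which is within $\mu(H)$ of $\mu$ in total variation. For fixed $f$, Hoeffding's inequality bounds the probability of a deviation larger than $n^{-c_0/8}$ by $2\exp(-cNn^{-c_0/4})$. The restrictions of $f$ to $\Omega_n\cap H$ have a $\frac1n$-net in the maximum norm with at most $\exp(n^{1-c_0/2}\log(3n))$ elements. A union bound finishes the proof.
\end{proof}

\paragraph{Choice of the subsequence.} The arguments below use countably many sequences of random variables that converge in probability. None of them depends on the functions $u_n$ under consideration. We pass once to a subsequence along which they all converge almost surely, and work on that event.

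\begin{corollary}\label{cor:ident}
Let $N\leq n$ be a given sequence with $N/(n\eps^p)\to\infty$, for example $N=n$. If $|u_n|\leq1$, $\sup_n\cE_n(u_n)<\infty$ and $\varphi:X\to[-1,1]$ is Lipschitz, then
\[
\frac1N\sum_{i\leq N}|u_n(x_i)-\varphi(x_i)|-\int_X|u_n(y_1(x))-\varphi(x)|\dd\mu(x)\to0 .
\]
\end{corollary}

\begin{proof}
We have $\frac1N\sum_{i\leq N}|u_n(x_i)-u_n(y_1(x_i))|^p\leq\frac{nk\eps^p}{N}\cE_n(u_n)\to0$. By~\eqref{eq:good}, the averages of $\min\{1,\sqrt{R_1}\}$ over $i\leq N$ and over $\mu$ tend to zero, so $\varphi(x)$ may be replaced by $\varphi(y_1(x))$ in both terms. Now apply Lemma~\ref{lem:hubs}(ii) with $\Psi(s,s')=s$ and $f=\frac12|u_n-\varphi|$.
\end{proof}

\subsection{Pointwise Limits and Recovery Sequences}\label{subsec:rec}

Let $\varphi\in\cC$ depend on the first $m$ coordinates. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\eps^{-1}\big(\varphi(y_b(x))-\varphi(x)\big)=\nabla\varphi(x)\cdot\xi_b+O(\eps|\xi_b|^2).
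\end{equation}
Corollary~\ref{cor:LLN} with $\Phi=\frac1k\sum_b|\nabla\varphi(x)\cdot\xi_b|^p$ shows that $\cE_n(\varphi)\to\sigma_p\int_X\|\nabla\varphi\|^p\dd\mu$ in probability. This is the last assertion of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $\cH_n'$ consist of the hubs and of the sample points with $R_k>\bar R(\delta)$. Then $|\cH'_n|/n$ is negligible. Define
\begin{equation}\label{eq:rec}
\varphi_n(x_i)=\begin{cases}\varphi(x_i),&x_i\in\cH_n',\\ \operatorname{argmin}_{c}\sum_{b\leq k}|\varphi(y_b(x_i))-c|^p,&\text{otherwise.}\end{cases}
\end{equation}
Then $|\varphi_n|\leq\sup|\varphi|$ and $|\varphi_n-\varphi|\leq C\eps|\xi|$, so $\varphi_n\to\varphi$ in $\TLp$. Since $\varphi_n=\varphi$ at every point $y_b(x_i)$ with $b\leq k$,
\[
\cE_n(\varphi_n)\leq\frac1n\sum_i\min_c\frac1k\sum_{b\leq k}\Big|\frac{\varphi(y_b(x_i))-\varphi(x_i)}{\eps}-c\Big|^p+\frac{C|\cH_n'|}{n\eps^p}.
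\]
By~\eqref{eq:taylor} and Corollary~\ref{cor:LLN}, the right side tends to $\cE_\infty(\varphi)$. We use this for a countable subset of $\cC$ that is dense in $\Wp(\mu)$, and hence in $\Lp p(\mu)$. A diagonal argument gives, for every $u\in\Lp p(\mu)$, a sequence $u_n\to u$ with $\limsup_n\cE_n(u_n)\leq\cE_\infty(u)$. The matching lower bound is part (ii), which we prove next.
\end{proof}

\subsection{The Liminf Inequality}\label{subsec:liminf}

Fix $m$ and write $\beta=(\beta^1,\dots,\beta^m)$. A \emph{flux} is a smooth, compactly supported map $J(z,\xi)=(J_1,\dots,J_k)$ from $\bbR^m\times(\bbR^m)^k$ to $\bbR^k$ with three symmetries: $\sum_bJ_b=0$; $J$ is odd in $\xi$; and permuting $\xi_1,\dots,\xi_k$ permutes $J_1,\dots,J_k$ in the same way. We view $J_b[x]=J_b(\pi_mx,\xi)$ as a current along the edge from $x$ to $y_b(x)$. The net current leaving $x$ along its own $k$ edges is zero. The next result computes the net current arriving at the hubs. Put
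\[
G_b[x]=\xi_b\cdot\nabla_zJ_b+J_b\,\beta(x)\cdot\Big((k+2-U_{k+1})\xi_b-\sum_{b'\leq k}\xi_{b'}\Big).
\]

\begin{proposition}\label{prop:ibp}
For every flux and every $b\leq k$, in probability,
\[
\sup_{f:\Omega_n\to[-1,1]}\Big|\frac1n\sum_{i=1}^nf(y_b(x_i))\Big(\frac{J_b[x_i]}{\eps}+G_b[x_i]\Big)\Big|\to0 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a reflection.} For $x=x_1$, the density of $(x,y_1,\dots,y_{k+1})$ with respect to $\mu^{\otimes(k+2)}$ is proportional to
\[
\one_{\{R_1<\dots<R_{k+1}\}}\big(1-V(x,R_{k+1})\big)^{n-k-2}.
\]
Let $w=2\eps\xi_b$ and define a map $\sigma$ on these configurations by
\[
x\mapsto x+w,\qquad y_{b'}\mapsto y_{b'}+2\eps(\xi_b-\xi_{b'})\quad(b'\leq k),\qquad y_{k+1}\mapsto y_{k+1}+w .
\]
It fixes $y_b$, sends $\xi$ to $-\xi$, and preserves $R_1,\dots,R_{k+1}$. It acts only on the first $m$ coordinates of the points. There it is a linear involution, so it preserves Lebesgue measure.

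For $w'\in\bbR^m$ let $\Theta_{w'}(y)=\exp\int_0^1\beta(y+sw')\cdot w'\dd s$, so that $\mu(B+w')=\int_B\Theta_{w'}\dd\mu$ for Borel sets $B$. Define
\[
L=\Theta_w(x)\,\Theta_w(y_{k+1})\prod_{b'\leq k}\Theta_{2\eps(\xi_b-\xi_{b'})}(y_{b'})\cdot\Big(\frac{1-V(x+w,R_{k+1})}{1-V(x,R_{k+1})}\Big)^{n-k-2}.
\]
This is the ratio of the densities after and before applying $\sigma$. So $L\circ\sigma=1/L$, and $\bbE[\Xi]=\bbE[(\Xi\circ\sigma)L]$ for every bounded function $\Xi$ of the configuration. Take $\Xi=g(y_b)J_b\frac{L}{1+L}$ with $g$ bounded; the weight is that of Barker's acceptance rule~\cite{Bar}. We find that the bounded function
\[
F=\frac{L}{1+L}(J_b-J_b\circ\sigma)
\]
satisfies $\bbE[g(y_b)F]=0$ for all such $g$. By exchangeability of the sample, the sums $S_i$ of Proposition~\ref{prop:avg} satisfy $\bbE[g(x_i)S_i]=\frac1n\bbE[g(y_b)F]=0$. Thus $\bbE[S_i\,|\,x_i]=0$, and
\[
\sup_{|f|\leq1}\Big|\frac1{n\eps}\sum_if(y_b(x_i))F[x_i]\Big|=\frac1\eps\sum_i|S_i|
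\]
is negligible. It remains to show that $\bbE|\eps^{-1}(J_b-F)+G_b|\to0$.

\emph{Step 2: expansion.} We have
\begin{equation}\label{eq:JF}
J_b-F=\frac{J_b+J_b\circ\sigma}{2}-\tanh\Big(\frac{\log L}{2}\Big)\frac{J_b-J_b\circ\sigma}{2}.
\end{equation}
Since $J$ is odd in $\xi$,
\[
J_b\circ\sigma=-J_b(\pi_mx+2\eps\xi_b,\xi)=-J_b-2\eps\,\xi_b\cdot\nabla_zJ_b+O(\eps^2).
\]
Both $J_b-F$ and $G_b$ vanish unless $(\pi_mx,\xi)$ lies in a fixed bounded set, and there $\beta(x)$ is bounded. Since $|J_b-F|\leq C$ and $|G_b|\leq C(1+U_{k+1})$, we may also restrict to $\cG_{\emptyset,k+1}$. Let
\[
o_n(x)=\eps+\sup\{|\beta(y)-\beta(x)|:\|y-x\|^2\leq4\bar R(\delta)\}.
\]
These functions are uniformly bounded and tend to zero pointwise. If $\|y-x\|^2\leq\bar R(\delta)$ and $|w'|\leq C\eps$, then $\log\Theta_{w'}(y)=\beta(x)\cdot w'+O(\eps\,o_n(x))$. Integrating $\Theta_w$ over the ball gives
\[
V(x+w,R_{k+1})=V(x,R_{k+1})\big(1+\beta(x)\cdot w+O(\eps\,o_n(x))\big).
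\]
As $V(x,R_{k+1})\leq Cn^{2\delta-1}$, the logarithm of the last factor of $L$ is $-U_{k+1}\beta(x)\cdot w+O(\eps U_{k+1}o_n(x))$. Altogether
\[
\frac{\log L}{2}=\eps\,\beta(x)\cdot\Big((k+2-U_{k+1})\xi_b-\sum_{b'\leq k}\xi_{b'}\Big)+O\big(\eps(1+U_{k+1})o_n(x)\big).
\]
Insert this in~\eqref{eq:JF} and use $|\tanh s-s|\leq|s|^3$. The result is
\[
|\eps^{-1}(J_b-F)+G_b|\leq C(1+U_{k+1})^3o_n(x),
\]
and the mean of the right side tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We may assume that $k\geq2$ and, after passing to a subsequence, that $\cE_n(u_n)\to E<\infty$. Truncation lowers $\cE_n$ and preserves $\TLp$ convergence, and $\cE_\infty$ is lower semicontinuous. So we may also assume that $u_n$ is uniformly bounded, and by homogeneity that $|u_n|\leq1$.

\emph{Step 1: duality.} For a flux $J$ put $G=\frac1k\sum_bG_b$ and
\[
\phi_J(z)=\frac1k\sum_b\bbE[J_b(z,Z)Z_b],\qquad\|J\|_q^q=\int_X\frac1k\sum_b\bbE|J_b(\pi_mx,Z)|^q\dd\mu(x).
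\]
The functions $G$, $\sum_b|G_b|^q$ and $\sum_b|J_b|^q$ are observables. Since $\bbE U=k+1$ and $\sum_bJ_b=0$,
\[
\bbE G(x,U,Z)=\dv\phi_J+\beta\cdot\phi_J=:\dv_\mu\phi_J .
\]
Using first $\sum_bJ_b=0$ and Proposition~\ref{prop:ibp}, and then H\"older's inequality with the energy bound,
\begin{align*}
\frac1{nk}\sum_{i,b}J_b[x_i]\frac{u_n(y_b(x_i))-u_n(x_i)}{\eps}&=-\frac1{nk}\sum_{i,b}u_n(y_b(x_i))G_b[x_i]+o(1)\\
&=-\frac1n\sum_iu_n(x_i)G[x_i]+o(1).
\end{align*}
For $\varphi$ in our countable dense subset of $\cC$, Corollary~\ref{cor:LLN} gives $\frac1n\sum_i\varphi(x_i)G[x_i]\to\int_X\varphi\dv_\mu\phi_J\dd\mu$. Also $\|u_n-\varphi\|_{\Lp p(\mu_n)}\to\|u-\varphi\|_{\Lp p(\mu)}$. Letting $\varphi\to u$, we see that the right side above tends to $-\int_Xu\dv_\mu\phi_J\dd\mu$. H\"older's inequality on the left side now yields
\begin{equation}\label{eq:dual}
-\int_Xu\dv_\mu\phi_J\dd\mu\leq E^{1/p}\|J\|_q .
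\end{equation}
We obtain this first for a countable family of fluxes which, for each $m$ and each closed ball of integer radius centered at the origin, is $\mathrm C^1$-dense among the fluxes supported in that ball. It then holds for all fluxes by continuity.

\emph{Step 2: $u\in\Wp(\mu)$.} Let $\psi\in\mathrm C_c^\infty(\bbR^m;\bbR^m)$ and $\bar\xi=\frac1k\sum_b\xi_b$. Take
\[
J_b=\chi(|\xi|^2)\,\psi(z)\cdot(\xi_b-\bar\xi)
\]
with a smooth cutoff $0\leq\chi\leq1$. By rotation invariance $\phi_J=c_\chi\psi$, and $c_\chi\to\frac{k-1}{2k}>0$ as $\chi\uparrow1$. Moreover $\|J\|_q\leq C\|\psi\|_{\Lp q(\mu;X)}$, with $C$ independent of $m$. So
\[
\Big|\int_Xu\dv_\mu\psi\dd\mu\Big|\leq CE^{1/p}\|\psi\|_{\Lp q(\mu;X)}.
\]
By cutting off, this extends to all fields with finitely many non-zero components, each in $\cC$. The duality between $\Lp q(\mu;X)$ and $\Lp p(\mu;X)$ provides $\nabla u$ satisfying~\eqref{eq:weak}.

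\emph{Step 3: the constant.} Let $g_m=\bbE_\mu[\pi_m\nabla u\,|\,\pi_m]$. Then~\eqref{eq:dual} reads
\[
\int_X\frac1k\sum_b\bbE\big[J_b(\pi_mx,Z)\,g_m\cdot Z_b\big]\dd\mu\leq E^{1/p}\|J\|_q .
\]
Both sides are continuous for $\|\cdot\|_q$. The three symmetries can be imposed by bounded linear projections that preserve $\mathrm C_c^\infty$. So the inequality holds for every measurable $J$ with these symmetries and $\|J\|_q<\infty$. Choose $J_b=|\zeta_b|^{p-1}\operatorname{sign}\zeta_b$, where $\zeta_b=g_m\cdot\xi_b-c^*$ and $c^*$ minimizes $c\mapsto\sum_b|g_m\cdot\xi_b-c|^p$. Minimality gives $\sum_bJ_b=0$, and the other two symmetries are clear. Both the left side and $\|J\|_q^q$ equal $\kappa_{k,p}\int_X|g_m|^p\dd\mu$, so this quantity is at most $E$. Finally $g_m\to\nabla u$ in $\Lp p(\mu;X)$, and therefore $\cE_\infty(u)\leq E$.
\end{proof}

\subsection{Compactness}\label{subsec:comp}

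\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We may assume $|u_n|\leq1$. In this proof $x\sim\mu$ is independent of the sample, and $\cG=\cG_{\emptyset,3}$.

\emph{Step 1: interpolation.} For $x\notin\Omega_n$ let
\[
\omega_i(x)=\big(R_3-\|x-x_i\|^2\big)_+,\qquad\omega=\sum_i\omega_i\geq R_3-R_1,\qquad\hat u_n=\frac{\sum_i\omega_iu_n(x_i)}{\max\{\omega,\eps^6\}} .
\]
Differences of squared distances are affine in $x$. So the $\omega_i$ extend to continuous piecewise affine functions, and $\hat u_n$ extends to a Lipschitz function of finitely many linear functionals, with $|\hat u_n|\leq1$. Only the weights of $y_1$ and $y_2$ are non-zero, and their gradients are $2(y_1-y_3)$ and $2(y_2-y_3)$. Put
\[
M=\max_{b\leq3}\|y_b-x\|_*,\qquad\Delta_n(x)=|u_n(y_1(x))-u_n(y_2(x))| .
\]
Almost everywhere $\|\nabla\hat u_n\|_*\leq8M\eps^{-6}$, and on $\{\omega>\eps^6\}$ we have $\|\nabla\hat u_n\|_*\leq4M\Delta_n/\omega$. With $\cG'=\cG\cap\{\omega>\eps^6\}$ and $F=\frac{4M}{\omega}\one_{\cG'}$, this gives
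\begin{equation}\label{eq:grad}
\int_X\|\nabla\hat u_n\|_*\dd\mu\leq\int_XF[x]\Delta_n\dd\mu+8\eps^{-6}\int_XM(1-\one_{\cG'})\dd\mu .
\end{equation}
On $\cG$ we have $M\leq\sqrt{R_3}\leq1$ and $U_3\leq n/2$. By Lemma~\ref{lem:local}(i), Minkowski's inequality and $\sum_l\theta_l<\infty$, we also have $\|M\|_{\Lp s(\bbP)}\leq C_s\eps$ for every $s<\infty$.

On $\cG$, Lemma~\ref{lem:ball}(ii) gives
\begin{equation}\label{eq:gap}
1-\frac{U_1}{U_3}\leq C\Big(1-\frac{v_\emptyset(x,R_1)}{v_\emptyset(x,R_3)}\Big)\leq Ct(R_3-R_1)\leq Ct\omega .
\end{equation}
For uniform order statistics $\bbP(1-U_1/U_3\leq s)\leq s^2$. Hence $\bbP(\cG\setminus\cG')\leq C\eps^8$, and the last term of~\eqref{eq:grad} has mean $O(\eps^2)$.

\emph{Step 2: averaging out the third neighbor.} The singularity of $F$ at $R_1=R_3$ prevents a direct use of H\"older's inequality. We therefore introduce $\bar F=\bbE[F\,|\,x,y_1,y_2]$, choosing a version with values in $[0,4\eps^{-6}]$. By~\eqref{eq:gap},
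\[
F\leq CtM\Big(1+\frac{U_1}{U_3-U_1}\Big)\one_{\{U_2\leq n/2\}} .
\]
Given $x,y_1,y_2$, the variable $U_3-U_2$ is the minimum of $n-2$ uniform variables on $[0,n-U_2]$. Its density is at most $2$ when $U_2\leq n/2$, and then, for $s>1$,
\[
\bbE\big[(U_3-U_1)^{-s}\,\big|\,x,y_1,y_2\big]\leq\frac{2}{s-1}(U_2-U_1)^{1-s}.
\]
Take $s$ conjugate to $8q$. The conditional H\"older inequality gives
\[
\bar F\leq Ct\;\bbE[M^{8q}\,|\,x,y_1,y_2]^{\frac1{8q}}\Big(1+U_1(U_2-U_1)^{-\frac1{8q}}\Big).
\]
The density of $U_2-U_1$ is at most $1$, so $\bbE(U_2-U_1)^{-1/2}\leq C$ and the last bracket is bounded in $\Lp{2q}(\bbP)$. It follows that $\|\bar F\|_{\Lp q(\bbP)}\leq Ct\eps=C/\eps$. Proposition~\ref{prop:avg}, applied to $(\eps\bar F)^q$, now gives
\begin{equation}\label{eq:Fbar}
\int_X(\eps\bar F[x])^q\dd\mu\leq C+o(1).
\end{equation}

\emph{Step 3: the gradient bound.} Form the integrals $T_{ii'}$ of Proposition~\ref{prop:avg} from $F-\bar F$. For bounded $g$, exchangeability gives
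\[
\bbE[g(x_i,x_{i'})T_{ii'}]=\frac{\bbE[g(y_1,y_2)(F-\bar F)]}{n(n-1)}=0 .
\]
So $\sum_{i\neq i'}|T_{ii'}|$ is negligible. The function $\Delta_n\leq2$ is constant on each set $\{y_1=x_i,\ y_2=x_{i'}\}$, and therefore
\[
\int_XF[x]\Delta_n\dd\mu\leq\Big(\int_X(\eps\bar F[x])^q\dd\mu\Big)^{1/q}\Big(\eps^{-p}\int_X\Delta_n^p\dd\mu\Big)^{1/p}+2\sum_{i\neq i'}|T_{ii'}| .
\]
Since $k\geq2$, each $x_i$ is joined to both $y_1(x_i)$ and $y_2(x_i)$. Lemma~\ref{lem:hubs}(ii) with $\Psi(s,s')=|s-s'|^p$ thus gives
\begin{equation}\label{eq:Delta}
\eps^{-p}\int_X\Delta_n^p\dd\mu\leq\frac{1}{n\eps^p}\sum_i\Delta_n(x_i)^p+o(1)\leq2^{p-1}k\,\cE_n(u_n)+o(1).
\end{equation}
Together with~\eqref{eq:grad} and~\eqref{eq:Fbar}, this shows that $\int_X\|\nabla\hat u_n\|_*\dd\mu$ is bounded.

\emph{Step 4: conclusion.} By Lemma~\ref{lem:embed}, a subsequence of $\hat u_n$ converges in $\Lp1(\mu)$ to some $u$ with $|u|\leq1$. On $\cG'$ we have $|\hat u_n-u_n\circ y_1|\leq\Delta_n$. So $u_n\circ y_1\to u$ in $\Lp1(\mu)$, by~\eqref{eq:Delta}. Corollary~\ref{cor:ident} with $N=n$ yields~\eqref{eq:TL}, that is, $u_n\to u$ in $\TLp$.
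\end{proof}

\subsection{Convergence of Minimizers}\label{subsec:min}

For hard constraints we need smooth approximations that respect the labels. Write $Q^\eta=\{x:\dist(x,Q)<\eta\}$.

\begin{lemma}\label{lem:dens}
Let $u\in\Wp(\mu)$ satisfy the continuum constraints of model (H). Then $u$ is a limit in $\Wp(\mu)$ of functions $\varphi\in\cC$, each of which equals $\bar\ell_j$ on $Q_j^\eta$ for all $j$ and some $\eta>0$.
\end{lemma}

\begin{proof}
The sets $Q_j$ are weakly compact, so they are at positive distance from each other. Choose Lipschitz cutoffs $\chi_j$, equal to $1$ on some $Q_j^\eta$, whose supports are bounded and at positive distance from each other.

We first arrange that $u=\bar\ell_j$ on some $Q_j^{\eta}$. It suffices to approximate $f=\chi_j(u-\bar\ell_j)$ by functions that vanish on some $\bigcup_iQ_i^\eta$. Let $Q_j$ contain the ball with center $c$ and radius $2r$, and put $P_m^\perp=\mathrm{Id}-\pi_m$. The cutoff $\min\{1,(2-2\|P_m^\perp(x-c)\|/r)_+\}$ is $\frac2r$-Lipschitz and equals $1$ on a set whose measure tends to $1$ as $m\to\infty$. So we may assume that $f=0$ where $\|P_m^\perp(x-c)\|\geq r$. For $0<s<1$ let
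\[
\mathcal T_sx=x-s\pi_m(x-c)=(1-s)x+s\big(c+P_m^\perp(x-c)\big).
\]
If $x\in Q_j^{sr}$ and $\|P_m^\perp(x-c)\|<r$, then $\mathcal T_sx\in Q_j$ by convexity. Hence $f\circ\mathcal T_s$ vanishes on $Q_j^{sr}$, and for small $s$ its support stays at positive distance from the other sets. Moreover $f\circ\mathcal T_s\to f$ in $\Wp$ as $s\to0$, because $\mathcal T_s$ is a dilation in finitely many variables and $f$ has bounded support.

Now let $u=\bar\ell_j$ on $Q_j^{3\eta}$, with $\eta$ small. By weak compactness, $d_{j,m}(x)=\dist(\pi_mx,\pi_mQ_j)$ increases to $\dist(x,Q_j)$, and $\dist(\pi_mQ_i,\pi_mQ_j)$ increases to $\dist(Q_i,Q_j)$. So the cutoffs $\chi_{j,m}=\min\{1,(2-d_{j,m}/\eta)_+\}$ have disjoint supports for large $m$. By dominated convergence,
\[
u+\sum_j\chi_{j,m}(\bar\ell_j-u)\to u\qquad\text{in }\Wp .
\]
The left side equals $\bar\ell_j$ on the cylinder $\{d_{j,m}<\eta\}\supset Q_j^\eta$. Conditioning on $\pi_{m'}$ with $m'\geq m$, cutting off far away, and mollifying, as in Section~\ref{subsec:Sob}, preserves this value on $Q_j^{\eta/2}$.
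\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
Recall that $\eps^p\asymp(\log n)^{-ap/2}$. It suffices to show that every subsequence has a further subsequence along which the claims hold almost surely.

(i) Each continuum problem has a minimizer $u^*$ by weak compactness. It is unique by strict convexity; in model (H) we also use that $\mu(Q_j)>0$ and that only constants have zero gradient.

Let $f_n\to f$ in $\TLp$, with $|f_n|\leq1$ and bounded energy. Applying Corollary~\ref{cor:ident} with both $N$ and $n$, and using~\eqref{eq:TL}, we get
\[
\frac1N\sum_{i\leq N}|f_n(x_i)-\varphi(x_i)|\to\|f-\varphi\|_{\Lp1(\mu)}
\]
for all Lipschitz $\varphi:X\to[-1,1]$. Let $\varphi$ approach $f$ within a fixed countable family, and apply the strong law of large numbers to each $\varphi$. This gives
\begin{equation}\label{eq:fid}
\begin{aligned}
\frac1N\sum_{i\leq N}|f_n(x_i)-\ell_i|^p&\to\bbE|f(x_1)-\ell_1|^p&&\text{in model (S)},\\
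\frac1N\sum_{i\leq N}\one_{Q_j}(x_i)|f_n(x_i)-\bar\ell_j|&\to\int_{Q_j}|f-\bar\ell_j|\dd\mu&&\text{in model (H)},
\end{aligned}
\end{equation}
where $f$ is held fixed in the expectation.

Approximate $u^*$ in $\Wp$ by functions $\varphi\in\cC$, and use the sequences~\eqref{eq:rec} as competitors. In model (S) we take $|\varphi|\leq1$ and use~\eqref{eq:fid}. In model (H) we take $\varphi$ from Lemma~\ref{lem:dens}. Then $\varphi_n$ satisfies the constraints as soon as $\bar R(\delta)<\eta^2$, and so does its truncation to $[-1,1]$. In both models the upper limit of the discrete minima is therefore at most the continuum minimum.

In particular $\cE_n(u_n)$ is bounded, so $\{u_n\}$ is relatively compact by Theorem~\ref{thm:main}(i). By Theorem~\ref{thm:main}(ii) and~\eqref{eq:fid}, every limit point is admissible and minimizes the continuum problem. Hence $u_n\to u^*$.

(ii) Let $f_n$ equal the label at each labeled point and $0$ elsewhere. By exchangeability each vertex has mean in-degree $k$, so $\bbE\,\cE_n(f_n)\leq CN/(n\eps^p)\to0$. Since $f_n$ fits the labels exactly, $\cE_n(u_n)\leq\cE_n(f_n)$ in both models. By Theorem~\ref{thm:main}(i)--(ii), $\{u_n\}$ is relatively compact and all its limit points are constant.
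\end{proof}

\section{Examples}\label{sec:Ex}

We apply the results to the two Gaussian measures that underlie the experiments in~\cite{ZKT}.

\subsection{White Noise}

White noise on $[0,1]$, viewed in $X=\mathrm H^{-s}$, has $\lambda_l\asymp l^{-2s}$. Our theorems apply for every $s>\frac12$, which is the whole range in which white noise belongs to $X$. The critical number of labels has order $n(\log n)^{-sp}$. A weaker norm therefore lowers this number, although it also changes the limiting energy. No finite $p$ allows a bounded number of labels.

\subsection{Brownian Bridge}

The Brownian bridge in $X=\Lp2([0,1])$ has $\lambda_l=(\pi l)^{-2}$. It does not satisfy the condition $\sum_l\sqrt{\lambda_l}<\infty$ that~\cite{ZKT} requires for the unweighted norm, but it satisfies Assumption~\ref{ass:X}. With $s=\pi l/\sqrt{2t}$, the series~\eqref{eq:I} is a Riemann sum, and
\[
I(t)\sim\frac{\sqrt{2t}}{2\pi}\int_0^\infty\Big[\log\Big(1+\frac1{s^2}\Big)-\frac1{1+s^2}+\frac1{(1+s^2)^2}\Big]\dd s=\frac38\sqrt{2t}.
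\]
Hence $\eps_n^2\sim\frac{9}{32}(\log n)^{-2}$. The functionals
\[
\frac{(\log n)^2}{n}\sum_{i=1}^n\sum_{b=1}^k|u(y_b(x_i))-u(x_i)|^2
\]
converge pointwise on $\cC$ to $\frac{9k}{64}\int_X\|\nabla u\|^2\dd\mu$, and $\Gamma$-converge to $\frac{9(k-1)}{64}\int_X\|\nabla u\|^2\dd\mu$.

\section{Conclusions}\label{sec:Conc}

For data with a regular density with respect to a Gaussian measure with algebraic spectrum, Laplace learning on the $k$-nearest neighbor graph is consistent for every fixed $k\geq2$. Hubs, often treated as a defect of nearest neighbor graphs, are what makes this possible. They also make the effective constant explicit and separate it from the pointwise one. On these graphs the restriction of a smooth function to the sample is not a recovery sequence.

Several questions remain. Our convergence holds in probability, and we have not proved almost sure convergence along the whole sequence. The compactness proof uses $p>1$, so graph cuts are not covered. Convergence of eigenvalues would need compactness under an $\Lp2$ bound in place of an $\Lp\infty$ bound, and hence control of very small clusters. Finally, when the eigenvalues decay exponentially, Lemma~\ref{lem:aff} fails because only boundedly many modes lie at scale $\eps_n$. We do not know the variational limit in that case.

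\end{document}
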